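# Attribute Leakage in Fair Principal Component Analysis: How Many Directions Can Be Nulled?

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Null It Out" form of fair PCA hides a sensitive attribute by projecting away the difference of the group means and the top $m$ eigenvectors of the difference of the group second moments. A larger $m$ is meant to give a fairer representation. We show that it can do the opposite for the $N$ individuals on whom the projection was fitted. Consider two balanced, high-dimensional Gaussian groups and a projection that retains almost all of the remaining variance. Once $m$ is well above $\sqrt N$ and the rank of the true covariance difference, a semidefinite program recovers almost the entire partition into groups from a noisy copy of the projected data. This happens even if the raw data are independent of the attribute. The threshold is optimal up to a logarithm: for isotropic data, no estimator beats guessing when $m\ll\sqrt{N/\log N}$. For two-stage compression of isotropic data from $d$ to $k$ dimensions, the threshold becomes $mk/d\approx\sqrt N$. The streaming algorithm FNPM exposes its last block in the same way.

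## 1 Introduction

Fair PCA seeks a low-dimensional representation in which two sensitive groups look alike (Olfat and Aswani, 2019; Kleindessner et al., 2023). Following the projection approach of Ravfogel et al. (2020), Lee et al. (2023) remove the mean difference and $m$ leading eigenvectors of the second moment difference. The user sets $m$ to exchange variance for fairness. Lee et al. also give a streaming algorithm, the fair noisy power method (FNPM), and study it through a population-level criterion called PAFO-learnability.

PCA is often fitted on a dataset and then applied to that same dataset. A population guarantee does not say whether the result hides the attributes of the people in it. We ask: *how many eigenvectors can be nulled before the projected sample gives the attribute away?*

The closest earlier work is by Johansson (2024), who found that projection can write labels into a dataset. He proved that after the mean difference is removed, a leave-one-out nearest-centroid classifier never has positive margin. He also reconstructed labels experimentally by anti-clustering, especially for $d\gg N$. That work has no recovery guarantee or threshold, and does not treat second moments. We study $N\gg d$, where we prove that mean removal alone is harmless once the release is noisy. The eigenvectors create a separate leak, which persists up to $N\approx d^2$.

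This paper makes four contributions.

- We define the *fairness surplus* of a release, which measures how much better its groups match than randomly chosen groups would (Section 3).
- We give a polynomial-time attack that turns surplus into recovery. For offline Null It Out with general covariances, it mislabels an $O(\sqrt N/m)$ fraction of the sample (Section 4).
- We prove a converse against all estimators, matching up to a factor $\sqrt{\log N}$ in $m$. Its main ingredient is that deleting $m$ extreme eigenvectors costs only $O(m^2\log N)$ relative entropy (Section 5).
- We determine the role of the target dimension and extend the attack to FNPM (Section 6).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm and $\nu_1(A)\ge\nu_2(A)\ge\cdots$ for singular values. The set of orthonormal $k$-frames in $\mathbb R^d$ is $\mathrm{St}(d,k)$, and $\Pi_U^\perp=I-UU^\top$. Positive constants $C,c$ may change between lines. They are absolute unless a dependence is stated.

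**Setup.** There are $N=2n\ge8$ individuals. The attribute vector $s\in\{\pm1\}^N$ is uniform subject to $\mathbf 1^\top s=0$, and $D=\mathrm{diag}(s)$. Given $s$, the data points are independent, with law $\mathcal N(\mu_1,\Sigma_1)$ if $s_i=1$ and $\mathcal N(\mu_0,\Sigma_0)$ otherwise. Both covariances are positive definite. In the *null model* both laws are $\mathcal N(0,I_d)$, so the data are independent of $s$.

**Fair PCA.** Let $X\in\mathbb R^{N\times d}$ be the data with the overall sample mean subtracted, and let $\hat f$ be the difference of the group sample means. The matrix $S=X^\top DX$ is $n$ times the empirical second moment difference. Let $P_m$ hold its top $m$ eigenvectors in magnitude, and let $U$ be an orthonormal basis of $\mathrm{col}[P_m\mid\hat f]$. For $1\le k\le d-m-1$, we consider three ways to obtain $V\in\mathrm{St}(d,k)$ with $U^\top V=0$.

- *Offline.* $V$ maximizes $\|XV\|_F^2$. The solver uses only $\Pi_U^\perp$, $\Pi_U^\perp X^\top X\Pi_U^\perp$ and independent randomness.
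- *Two-stage.* $V$ is computed by the noisy power method on fresh samples, as in Algorithm 2 of Lee et al.
- *FNPM.* The second stage is the same, but $P_m$ is replaced by a power iterate and $\hat f$ is averaged over the first-stage stream. Here $X$ denotes the last first-stage block, uncentered and conditioned to be balanced. Thus $P_m$ is replaced by a basis of $\mathrm{col}(S\Omega)$, where $\Omega\in\mathrm{St}(d,m)$ is the previous iterate.

In the null model the second stage commutes with rotations of $\mathrm{col}(U)^\perp$. The last two procedures then return a uniformly random frame in that subspace.

**Release and recovery.** The released representation is
$$Z=XV+\sigma\,\Xi,$$
where $\Xi$ has independent standard Gaussian entries. The noise excludes attacks that need infinite precision, such as searching for an exact solution of $Z^\top s=0$. The names of the two groups are interchangeable, so we score an estimate $\hat s\in\{\pm1\}^N$ by
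$$\mathrm{err}(\hat s)=\tfrac12\bigl(1-|\langle\hat s,s\rangle|/N\bigr).$$
This is the mislabeled fraction, up to a global flip. Guessing gives $\mathrm{err}\approx1/2$.

## 3 A Measure of Excess Fairness

Let $z_i$ be the rows of $Z$. Independent random signs $y_i$ produce a second moment gap with
$$\mathbb E\Big\|\sum_i y_iz_iz_i^\top\Big\|_F^2=\sum_i\|z_i\|^4\ge\|Z\|_F^4/N.$$
We compare the true gap with this chance level.

**Definition 1.** The *fairness surplus* of $Z$ is $\Psi(Z)=\|Z\|_F^4/N-\|Z^\top DZ\|_F^2$.

A heuristic calculation in the null model, with $k=d-m-1$, suggests the threshold. There $\|S\|_F^2\approx Nd^2$, and the extreme eigenvalues of $S$ are about $\pm2\sqrt{Nd}$. Nulling $m\ll d$ of them lowers the squared gap by $4Ndm$. It lowers the chance level by only $2Ndm$, which leaves a surplus of $2Ndm$. The luckiest of the $2^N$ false labelings gains about $N^{3/2}d$. So the truth should stand out when $m\gg\sqrt N$.

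The proofs use a symmetry. Let $\mathcal R_s\cong SO(n-1)^2$ consist of the orthogonal maps of $\mathbb R^N$ that fix both group indicator vectors and rotate the zero-sum vectors within each group.

**Definition 2.** A random matrix $Z$ is *invariant* if, given $s$, $QZ$ has the law of $Z$ for every $Q\in\mathcal R_s$.

These rotations preserve the law of Gaussian data, the group sample means and the group second moments. Hence $XV$ and $Z$ are invariant whenever $V$ depends on the sample only through those moments. This covers all three procedures.

## 4 Algorithmic Viewpoint: Recovering the Attribute

### 4.1 Searching for the Fairest Labeling

With $K_{ij}=\langle z_i,z_j\rangle^2$, we have $y^\top Ky=\|\sum_i y_iz_iz_i^\top\|_F^2$. The attack relaxes the minimization of this form over balanced labelings.

> **Algorithm 1.** Input: $Z$.
> 1. Find $\widehat M$ minimizing $\langle K,M\rangle$ subject to $M\succeq0$, $M_{ii}=1$ and $M\mathbf 1=0$.
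> 2. Return the signs $\hat s$ of a top eigenvector of $\widehat M$.

It needs no labeled examples and no knowledge of $X$, $V$, $m$ or the distribution. All proofs are in Appendix B.

**Proposition 1.** Let $Z$ be invariant. With probability at least $1-e^{-N}$, either $\Psi(Z)\le0$ or
$$\mathrm{err}(\hat s)\le C\,\frac{\|Z\|^2\bigl(\|Z\|_F^2/\sqrt N+\|Z\|^2\bigr)}{\Psi(Z)}.$$

**Remark 1 (exact matching).** Suppose a moment-based method achieves $Z^\top DZ=0$ with $Z$ of rank $k$. The whitened release $Z(Z^\top Z)^{-1/2}$ is invariant and has surplus $k^2/N$. Running Algorithm 1 on it gives $\mathrm{err}\le C\sqrt N/k$, for arbitrary Gaussian groups.

### 4.2 Null It Out Creates a Surplus

Let $\Sigma=(\Sigma_0+\Sigma_1)/2$, scaled so that $\|\Sigma\|=1$. Its effective dimension is $\rho=\mathrm{tr}\,\Sigma$.

**Assumption 1.** For some $\kappa\ge1$, $\mathrm{tr}\,\Sigma^2\ge\rho/\kappa$.

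**Assumption 2.** For a sufficiently small $c_0=c_0(\kappa)>0$,
$$\mathrm{rank}(\Sigma_1-\Sigma_0)\le c_0m,\qquad 1\le m\le c_0\rho,\qquad \rho\le c_0N.$$
Moreover, either $k=d-m-1$, or the eigenvalues of $\Sigma$ after the $k$-th sum to at most $c_0m$.

Assumption 1 holds if $\Sigma$ has condition number at most $\kappa$, and it also allows long tails of small eigenvalues. Assumption 2 describes a cautious user, who nulls more directions than are truly unfair and keeps nearly all of the other variance.

**Lemma 1.** Under Assumptions 1 and 2, let $m\ge\sqrt N$ and let $V$ be the offline solution. With probability at least $1-C/m^2$,
$$\|XV\|^2\le2N,\qquad\|XV\|_F^2\le2N\rho,\qquad\Psi(XV)\ge cNm\rho,$$
where $C,c$ depend only on $\kappa$.

The surplus survives the noise, which gives the first main result.

**Theorem 1.** Under Assumptions 1 and 2, let $V$ be the offline solution and $\sigma^2\le\min\{1,\rho/k\}$. Then Algorithm 1 satisfies
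$$\mathbb E\,\mathrm{err}(\hat s)\le C(\kappa)\,\frac{\sqrt N}{m}.$$

The bound involves neither the ambient dimension nor the means. For isotropic data, the noise may be as large as the data.

This does not conflict with the PAFO analysis of Lee et al. They assume a population eigengap at index $m$ and draw conclusions about the population. Theorem 1 describes what happens to the fitted sample when $m$ is set too generously.

## 5 Statistical Viewpoint: The Threshold Is Nearly Optimal

The removed subspace has about $md$ degrees of freedom, and all of them depend on $s$. One might therefore expect a better attack to work whenever $md\gg N$. The next lemma shows that only about $m^2$ nats remain visible.

Put $n'=n-1$, and let $\mathcal W_p$ be the law of two independent $\mathrm{Wishart}_p(n',I)$ matrices. For $(W_0,W_1)\sim\mathcal W_d$, define the event
$$\mathcal G=\{\tfrac12n'I\preceq W_a\preceq\tfrac32n'I\text{ for }a=0,1\}.$$

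**Lemma 2.** Let $N\ge Cd$ and $0\le m<d$. Condition on $\mathcal G$, and compress $W_0,W_1$ to a uniformly random orthonormal basis of the complement of the top $m$ eigenvectors, in magnitude, of $W_1-W_0$. The law $\pi$ of the compressed pair satisfies
$$\mathrm{KL}(\pi\,\|\,\mathcal W_{d-m})\le C(m^2\log N+1).$$

**Theorem 2.** Let $\Sigma_0=\Sigma_1=I_d$, with arbitrary means. Let $N\ge Cd$, $0\le m\le d/2$ and $0<\sigma\le1$, and let $V$ be the offline solution for any $k$. Every estimator $\tilde s$ based on $(Z,V)$ satisfies
$$\mathbb E\bigl(1-2\,\mathrm{err}(\tilde s)\bigr)^2\le C\,\frac{m^2\log N+k}{\sigma^2N}.$$

To compare the two theorems, take isotropic data with $d\ll N$, $m\le cd$, $k=d-m-1$ and fixed $\sigma\in(0,1]$. If $m\gg\sqrt N$, the error of Algorithm 1 tends to $0$. If $m\ll\sqrt{N/\log N}$, the error of every estimator tends to $1/2$, even when $V$ is public. The case $m=0$ shows that mean removal is not the cause of the leak.

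## 6 The Target Dimension and FNPM

Compressing to fewer dimensions dilutes the surplus. In the null model we can say by how much.

**Theorem 3.** Consider the null model with $N\ge Cd$, $1\le m\le cd$ and $0\le\sigma\le1$.

(a) For the two-stage procedure and for FNPM, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{err}(\hat s)\le C\,\frac{\sqrt N}{mk/d}.$$

(b) For the two-stage procedure with $\sigma>0$, every estimator $\tilde s$ based on $(Z,V)$ satisfies
$$\mathbb E\bigl(1-2\,\mathrm{err}(\tilde s)\bigr)^2\le C\,\frac{(mk/d)^2\log N+k}{\sigma^2N}.$$

For FNPM, $N$ is the block size. The projected last block is exposed when this size is well below $(mk/d)^2$, however long the stream is.

The risk is greatest when fair PCA serves to erase a concept, with $k$ comparable to $d$. The UCI experiments of Lee et al. have $mk/d\le k\le10<\sqrt N$, and our results do not suggest that they leak.

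## 7 Other Related Works

**Concept erasure from finite samples.** Aimoldin et al. (2026) and the preprint *How Many Labels Does Concept Erasure Need?* (2026) study the limits of linear erasers fitted on samples. They concern signal that the eraser fails to remove. The signal in this paper is created by the eraser.

**Reconstruction attacks.** Dinur and Nissim (2003) reconstruct private bits from answers to known queries. Ferry et al. (2023) use a classifier's fairness constraint to improve an initial guess of the training attributes. Our attacker has neither the original features nor an initial guess.

**Techniques.** A planted direction of unusually small variance also underlies the negatively spiked Wishart model of Bandeira et al. (2020). Our analysis of the semidefinite program follows Guédon and Vershynin (2016). Lemma 3 is the finite-dimensional change of variables for monotone shifts (Üstünel and Zakai, 2000). The absolute determinant in the proof of Lemma 2 is familiar from counts of critical points (Fyodorov, 2004).

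## 8 Conclusion

Nulling eigenvectors of an empirical second moment difference makes the true groups match better than chance, and an observer can find them by looking for the best match. We located the onset of this effect at $m\approx\sqrt N$, or $mk/d\approx\sqrt N$ under isotropic two-stage compression, up to a logarithmic factor. The attack needs the projections of the records used to estimate the unfair subspace. Withholding those records prevents it.

# Appendix

## A Limitations and Future Directions

**Data model.** The proofs need Gaussian groups of equal size. The converse results and Theorem 3 also need isotropy. We report no experiments.

**Remaining gaps.** The upper and lower thresholds differ by $\sqrt{\log N}$. For FNPM we prove only that the attack succeeds, and give no converse.

## B Proofs

### B.1 Notation and Standard Inequalities

For the offline and two-stage procedures, let $Y$ be the data with each group's own mean subtracted. Then $X=Y+\frac12s\hat f^\top$. Choose $H_s\in\mathrm{St}(N,2n')$ whose two blocks of columns span the zero-sum vectors on group 1 and on group 0. We have
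$$Y=H_s\widetilde X,\qquad\widetilde X=\begin{pmatrix}X_1\\X_0\end{pmatrix},\qquad S=W_1-W_0,\qquad XV=YV,$$
where $X_a$ has $n'$ independent $\mathcal N(0,\Sigma_a)$ rows and $W_a=X_a^\top X_a$. The variables $X_0,X_1,\hat f,s$ are independent.

We use the following facts.

**(F1)** (Koltchinskii and Lounici, 2017.) Let $A$ have $p$ independent $\mathcal N(0,\Gamma)$ rows, with $\|\Gamma\|\le2$, $\mathrm{tr}\,\Gamma\le2\varrho$ and $1\le\varrho\le p$. For $t\ge1$, $\|A^\top A-p\Gamma\|\le Ct\sqrt{p\varrho}$ with probability at least $1-e^{-t\varrho}$. Taking $\varrho=cN$ gives $\mathbb P(\mathcal G^c)\le2e^{-cN}\le1/2$ when $N\ge Cd$.

**(F2)** (Meckes, 2019, Chapter 5; Otto and Villani, 2000.) Let $p\ge3$, and let $\eta$ be the uniform measure on $SO(p)^2$, or on $\mathrm{St}(p,k)$ with $k<p$, with the Frobenius metric. An $L$-Lipschitz function $F$ satisfies $\eta(|F-\mathbb EF|>t)\le2e^{-cpt^2/L^2}$. The quadratic Wasserstein distance satisfies $\mathsf W_2^2(\pi,\eta)\le(C/p)\,\mathrm{KL}(\pi\|\eta)$ for all $\pi$.

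**(F3)** (Grothendieck's inequality.) If $M\succeq0$ has unit diagonal, then $|\langle A,M\rangle|\le2\max_{x,y\in\{\pm1\}^N}x^\top Ay$.

**(F4)** For a symmetric $B\in\mathbb R^{r\times r}$ with $r\ge2$ and a uniform $O\in\mathrm{St}(r,k)$,
$$\mathbb E\|O^\top BO\|_F^2\le\frac{k(k+1)}{r^2}\|B\|_F^2+\frac k{r^2}(\mathrm{tr}B)^2.$$
Indeed, the diagonal and off-diagonal entries have second moments $\frac{(\mathrm{tr}B)^2+2\|B\|_F^2}{r(r+2)}$ and $\frac{r\|B\|_F^2-(\mathrm{tr}B)^2}{r(r-1)(r+2)}$.

### B.2 Proof of Proposition 1 - From Surplus to Recovery

By invariance we may write $Z=QZ^*$, with $Q$ uniform on $\mathcal R_s$, and condition on $(s,Z^*)$. This fixes $L=\|Z\|^2$, $\tau=\|Z\|_F^2/\sqrt N$, $B=Z^\top DZ$ and $\Psi=\tau^2-\|B\|_F^2$. We may assume $\Psi>2L\tau$, since otherwise the claim is trivial. Let $\bar K=\mathbb EK$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

**The mean kernel.** Even permutations within a group belong to $\mathcal R_s$. So $\bar K$ is the sum of a block-constant matrix and a diagonal matrix that is constant on each group. The group indicators are $(\mathbf 1\pm s)/2$. Hence there are $\alpha,\beta$ with
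$$\langle\bar K,M\rangle=\alpha-\beta\,s^\top Ms\quad\text{for every feasible }M.$$
Both $ss^\top$ and $M_0=\frac N{N-1}\Pi$ are feasible. We have $\langle K,ss^\top\rangle=\|B\|_F^2$ and
$$\langle K,M_0\rangle=\frac{N\sum_i\|z_i\|^4-\|Z^\top Z\|_F^2}{N-1}\ge\tau^2-L\tau.$$
Taking expectations and subtracting gives $\beta\ge\Psi/(2N^2)$.

**Fluctuations.** Each row $z_i$ is its group mean plus $\sqrt{1-1/n}\,Z^{*\top}\omega$, where $\omega$ is a uniform unit vector in a space of dimension $n-1$. Thus $\mathbb E\|z_i\|^4\le C\tau^2/N$.

Fix $y\perp\mathbf 1$ with $\|y\|_\infty\le2$. Write $y=\gamma s+y'$, where $y'$ sums to zero on each group and $|\gamma|\le2$. By the form of $\bar K$,
$$y^\top\bar Ky\le\gamma^2\|B\|_F^2+\|y'\|^2\max_i\mathbb E\|z_i\|^4\le C\tau^2.$$
The function $(y^\top Ky)^{1/2}=\|Z^\top\mathrm{diag}(y)Z\|_F$ is $4L$-Lipschitz in $Q$. By (F2), with probability at least $1-e^{-3N}$,
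$$|y^\top(K-\bar K)y|\le\xi:=CL(\tau+L).$$
Take a union bound over $y=\Pi v$ with $v\in\{0,\pm1\}^N$. Polarization then gives $x^\top\Pi(K-\bar K)\Pi x'\le2\xi$ for all sign vectors $x,x'$. Every feasible $M$ equals $\Pi M\Pi$, so (F3) yields $|\langle K-\bar K,M\rangle|\le4\xi$.

**Rounding.** Optimality of $\widehat M$ gives $\beta(N^2-s^\top\widehat Ms)\le8\xi$. Hence $s^\top\widehat Ms/N^2\ge1-\delta$ with $\delta=16\xi/\Psi$. The matrix $\widehat M/N$ has trace one, so its eigenvalues other than the largest sum to at most $\delta$. A top unit eigenvector $v$ therefore has $\langle v,s\rangle^2/N\ge1-2\delta$. Cauchy–Schwarz over the correctly signed coordinates gives $\langle v,s\rangle^2/N\le1-\mathrm{err}(\hat s)$. Thus $\mathrm{err}(\hat s)\le2\delta$. ∎

### B.3 Proof of Lemma 1 - Bounding the Surplus

For general $\Sigma$, the extreme eigenvectors favor directions of high variance, and removing those lowers the chance level. We use convexity to show that the gap falls faster.

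**Lemma 3.** Let $\phi$ be convex on a Euclidean space and $C^2$ on an open set of full measure. Let $g$ be standard Gaussian and $t,u>0$. With probability at least $1-e^{-u}$,
$$t\langle g,\nabla\phi(g)\rangle+\tfrac12t^2\|\nabla\phi(g)\|^2\ge\log\det\bigl(I+t\nabla^2\phi(g)\bigr)-u.$$

*Proof.* The map $g\mapsto g+t\nabla\phi(g)$ is injective on that open set. Changing variables in the Gaussian integral gives
$$\mathbb E\bigl[e^{-t\langle g,\nabla\phi\rangle-t^2\|\nabla\phi\|^2/2}\det(I+t\nabla^2\phi)\bigr]\le1.$$
Apply Markov's inequality. ∎

We now prove Lemma 1. Constants may depend on $\kappa$. We choose a small $\epsilon=\epsilon(\kappa)$ and then take $c_0$ small in terms of $\epsilon$. The hypotheses imply $m\ge c_0^{-2}$. Let $r_0=\mathrm{rank}(\Sigma_1-\Sigma_0)$.

**Step 1: a conditionally Gaussian matrix.** Put $G=(X_1+X_0)/\sqrt2$, $H=(X_1-X_0)/\sqrt2$ and $\Delta=(\Sigma_1-\Sigma_0)/2$. Then $S=G^\top H+H^\top G$. The matrix $H^\circ=H-G\Sigma^{-1}\Delta$ is independent of $G$, and its rows have covariance $\Sigma^\circ=\Sigma-\Delta\Sigma^{-1}\Delta$. Here $0\preceq\Sigma-\Sigma^\circ\preceq I$ has rank at most $r_0$. Define
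$$S^\circ=G^\top H^\circ+H^{\circ\top}G,\qquad\Sigma'=G^\top G/n'.$$
The difference $S-S^\circ$ is a function of $G$ and has rank at most $2r_0$. Given $G$, we can write $S^\circ=\mathcal Lg$ with $\mathcal L$ linear and $g$ standard Gaussian. For symmetric $E$,
$$\|\mathcal L^*E\|^2=4n'\,\mathrm{tr}(\Sigma'E\Sigma^\circ E).\tag{1}$$

Set $R=C\sqrt{N\rho}$. We claim that, with probability at least $1-C_\epsilon/m^2$,
$$\|S^\circ\|\le R,\qquad\|\Sigma'-\Sigma\|\le\epsilon,\qquad\|Y^\top Y/N-\Sigma\|\le\epsilon,\tag{2}$$
$$|\mathrm{tr}\,\Sigma'-\rho|\le\epsilon m,\qquad\bigl|\|Y\|_F^2/N-\rho\bigr|\le\epsilon m,\qquad|\mathrm{tr}(AS^\circ)|\le mR\ \ (A=\Sigma',\Sigma^\circ),\tag{3}$$
$$\|S^\circ\|_F^2\le N\rho(\rho+\epsilon m),\qquad\mathrm{tr}(\Sigma S^{\circ2})\ge N\rho^2/(8\kappa).\tag{4}$$

Line (2) follows from (F1), because $S^\circ$ is the difference of the Gram matrices of $(G\pm H^\circ)/\sqrt2$. Line (3) follows from Chebyshev's inequality, using (1) for the last bound. For (4), compute
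$$\mathbb ES^{\circ2}=n'\bigl(\Sigma\,\mathrm{tr}\,\Sigma^\circ+\rho\Sigma^\circ+\Sigma\Sigma^\circ+\Sigma^\circ\Sigma\bigr).$$
The two means in (4) are therefore at most $N\rho(\rho+1)$ and at least $N\rho^2/(4\kappa)$. In standard Gaussian coordinates, both quantities have gradient norm at most $C(\|G\|+\|H^\circ\|)\|S^\circ\|_F$. The Poincaré inequality and the equivalence of moments of Gaussian polynomials bound their variances by $CN^2\rho^2$. Chebyshev's inequality gives (4).

**Step 2: the retained spectrum.** Let $(\lambda_i,u_i)$ be the eigenpairs of $S$ in decreasing order of magnitude, and write $A_{ij}=u_i^\top Au_j$. Almost surely the nonzero $|\lambda_i|$ are distinct and differ from $R$, since failure lies in the zero set of a nonzero polynomial in $(X_0,X_1)$.

We have $\mathrm{tr}(\Sigma S^{\circ2})\le2mR^2+\rho\,\nu_{2m}(S^\circ)^2$, so (4) gives $\nu_{2m}(S^\circ)\ge c_1R$. By Weyl's inequalities,
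$$c_1R\le|\lambda_j|\le R\qquad\text{for }j\in J:=\{2r_0+1,\dots,m\}.$$
For $j\in J$ and $i>m$, put
$$w_{ij}=1+\frac{\lambda_i}{\lambda_j}+\frac{\lambda_i^2}{2\lambda_j^2}\in[\tfrac12,\tfrac52].$$
The identity $\frac1{1-x}=1+x+\frac{x^2}{1-x}$ shows that $w_{ij}\le\lambda_j/(\lambda_j-\lambda_i)$.

The matrix $S_\flat=\sum_{i>m}\lambda_iu_iu_i^\top$ has norm at most $R$, and $S_\flat-S^\circ$ has rank at most $2m$. For $A\in\{\Sigma',\Sigma^\circ\}$ and $l=1,2$, it follows that $|\mathrm{tr}(AS_\flat^l)-\mathrm{tr}(AS^{\circ l})|\le CmR^l$. Also,
$$\mathrm{tr}(AS^{\circ2})\ge\mathrm{tr}(\Sigma S^{\circ2})-\epsilon\|S^\circ\|_F^2-r_0R^2\ge N\rho^2/(16\kappa).$$
Together with (3), this gives, for $j\in J$,
$$\sum_{i>m}A_{ii}w_{ij}\ge\rho-Cm+\frac{\mathrm{tr}(AS^{\circ2})}{2R^2}\ge(1+c_2)\rho.\tag{5}$$
The constants $c_1,c_2>0$ do not depend on $\epsilon$.

**Step 3: gap removed versus variance removed.** Define
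$$\Lambda=\sum_{j\le m}\nu_j(S^\circ)^2\ge c_1^2mR^2,\qquad q=\sum_{j\le m}\Sigma_{jj}\le m.$$
Let $\psi(x)=\int_0^{|x|}\min\{v,R\}\,dv$ and $h(S)=\sum_{j\le m}\psi(\lambda_j)$. This is a maximum, over $m$-subsets of the eigenvalues, of sums of convex functions. A symmetric convex function of the eigenvalues is convex in the matrix, so $h$ is convex.

Near $S$, the function $h$ is the trace of a smooth scalar function of its argument. Its Hessian is therefore diagonal in the orthonormal basis formed by the $u_iu_i^\top$ and the $E_{ij}=(u_iu_j^\top+u_ju_i^\top)/\sqrt2$. Its eigenvalues are divided differences of the derivative of that scalar function, and all are nonnegative. For $j\in J$ and $i>m$, the eigenvalue is $\lambda_j/(\lambda_j-\lambda_i)\ge w_{ij}$.

Condition on $G$ and let $\phi(g)=h(\mathcal Lg+(S-S^\circ))$. Then
$$\nabla^2\phi\succeq\mathcal A:=\sum_{j\in J,\ i>m}w_{ij}(\mathcal L^*E_{ij})(\mathcal L^*E_{ij})^\top.$$
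By (1), $\|\mathcal L\|^2\le4N$, so $\|\mathcal A\|\le10N$. By (1) and (5),
$$\mathrm{tr}\,\mathcal A=2n'\sum_{j\in J,\ i>m}w_{ij}\bigl(\Sigma'_{ii}\Sigma^\circ_{jj}+\Sigma^\circ_{ii}\Sigma'_{jj}+2\Sigma'_{ij}\Sigma^\circ_{ij}\bigr)\ge2(1+c_2)N\rho q-C\epsilon Nm\rho.$$
Here we used $\sum_i|\Sigma'_{ij}\Sigma^\circ_{ij}|\le2$ and $\sum_{j\in J}A_{jj}\ge q-3r_0-\epsilon m$.

The gradient $\nabla h(S)$ has rank $m$. By Weyl's inequalities, its squared Frobenius norm is at most $\min\{mR^2,\Lambda+2r_0R^2\}$. Hence
$$\langle g,\nabla\phi\rangle=\langle S^\circ,\nabla h(S)\rangle\le\Lambda+2r_0R^2,\qquad\|\nabla\phi\|^2\le4NmR^2.$$
Apply Lemma 3 with $t=\epsilon/N$ and $u=\rho$. Since $\log\det(I+t\mathcal A)\ge(1-5\epsilon)\,t\,\mathrm{tr}\,\mathcal A$ and $m\ge\epsilon^{-2}$, we get
$$\Lambda\ge2(1+c_2)N\rho q-C\epsilon Nm\rho.\tag{6}$$

**Step 4: conclusion.** Removing $U$ lowers $\|Y\|_F^2$ by at most $N(q+\epsilon m+2)$. The PCA step loses nothing more if $k=d-m-1$. Otherwise, by interlacing, it loses at most $\|Y\Pi_{\rm tail}\|_F^2$, where $\Pi_{\rm tail}$ projects onto the last $d-k$ eigenvectors of $\Sigma$. This quantity has mean at most $c_0Nm$ and variance at most $CN\rho$. It is thus at most $\epsilon Nm$ with probability $1-C_\epsilon/m^2$. Therefore
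$$\|YV\|_F^2\ge N(\rho-q-C\epsilon m),\qquad\|V^\top SV\|_F^2\le\|S_\flat\|_F^2\le\|S^\circ\|_F^2-\Lambda+2r_0R^2.$$
By (4) and (6),
$$\Psi(YV)\ge\Lambda-2N\rho q-C\epsilon Nm\rho\ge\frac{c_2}{1+c_2}\Lambda-C\epsilon Nm\rho\ge cNm\rho$$
for small $\epsilon$. The two norm bounds follow from (2) and (3). ∎

### B.4 Proof of Theorem 1 - Adding Noise

**Lemma 4.** Let $0<\theta\le\varrho\le N$ and $\sigma^2\le\min\{1,\varrho/k\}$. Let $Z^\circ\in\mathbb R^{N\times k}$ be invariant. Suppose that, with probability at least $1-\delta$,
$$\|Z^\circ\|^2\le2N,\qquad\|Z^\circ\|_F^2\le2N\varrho,\qquad\Psi(Z^\circ)\ge N\varrho\theta.$$
Then Algorithm 1 on $Z=Z^\circ+\sigma\Xi$ has $\mathbb E\,\mathrm{err}\le\delta+C\sqrt N/\theta$.

*Proof.* We may assume $\theta\ge C\sqrt N$. Fix $Z^\circ$ in the stated event. Since $\mathrm{tr}D=0$,
$$\mathbb E\|Z^\top DZ\|_F^2=\|Z^{\circ\top}DZ^\circ\|_F^2+2\sigma^2(k+1)\|Z^\circ\|_F^2+\sigma^4Nk(k+1).$$
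Also $\mathbb E\|Z\|_F^4\ge(\|Z^\circ\|_F^2+\sigma^2Nk)^2$. Thus $\mathbb E\Psi(Z)\ge\Psi(Z^\circ)-CN\varrho$.

We have $\|\nabla\Psi(Z)\|_F\le8\|Z\|^2\|Z\|_F$, so the Poincaré inequality gives $\mathrm{Var}\,\Psi(Z)\le CN^3\varrho$. Hence $\Psi(Z)\ge N\varrho\theta/2$ except with probability $C\sqrt N/\theta$. Finally, $\|Z\|^2\le CN$ and $\|Z\|_F^2\le CN\varrho$ except with probability $Ce^{-cN}$. Apply Proposition 1, noting that $\varrho\ge\sqrt N$. ∎

Theorem 1 is trivial if $m<\sqrt N$. Otherwise it follows from Lemmas 1 and 4, with $\varrho=\rho$ and $\theta=cm$. ∎

### B.5 Proof of Lemma 2 - The Entropy Cost of Deleting Eigenvectors

We delete one eigenvector at a time. To *delete* an eigenvector of the difference of a pair means to compress both matrices to a uniform orthonormal basis of its complement.

**Step 1: deleting a random eigenvector.** Start from $\mathcal W_p$ and delete a uniformly chosen eigenvector. We claim that the resulting pair $A=(A_0,A_1)$ has the following density with respect to $\mathcal W_{p-1}$:
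$$\ell_p(A)=c_{p,n}\det(A_0+A_1)^{-1/2}\int|\chi_A(t)|\,h_{\gamma(A)}(t)\,dt.\tag{7}$$
Here $\chi_A(t)=\det(tI-A_1+A_0)$, and $\gamma(A)$ is the sorted list of eigenvalues of $(A_0+A_1)^{-1}(A_0-A_1)$. The function $h_\gamma$ is the density of $t_1-t_0+\sum_i\gamma_ig_i^2$, for independent $t_a\sim\chi^2_{n'-p+1}$ and $g_i\sim\mathcal N(0,1)$.

To see this, write the original pair in a randomly ordered and signed eigenbasis of its difference. By Weyl's integration formula (Anderson et al., 2010, Section 4.1), the density gains a factor proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$. The two matrices now have the form $\begin{pmatrix}A_a&b\\b^\top&e_a\end{pmatrix}$ with a common $b$, and $\lambda_p=e_1-e_0$. Rotating the first $p-1$ coordinates uniformly cancels their Vandermonde factor, by the same formula. The factor $|\chi_A(e_1-e_0)|$ remains.

Substitute $t_a=e_a-b^\top A_a^{-1}b$. Up to a constant, each $p$-dimensional Wishart density equals the $(p-1)$-dimensional density at $A_a$ times
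$$\det(A_a)^{-1/2}\,e^{-b^\top A_a^{-1}b/2}\;t_a^{(n'-p-1)/2}e^{-t_a/2}.$$
So $b$ is integrated against a Gaussian with precision $A_0^{-1}+A_1^{-1}$, and $e_1-e_0=t_1-t_0+b^\top(A_1^{-1}-A_0^{-1})b$. Diagonalizing $A_0$ and $A_1$ by a common congruence identifies the weights $\gamma_i$. The identity $\det A_0\det A_1\det(A_0^{-1}+A_1^{-1})=\det(A_0+A_1)$ now gives (7).

**Step 2: regularity of $h_\gamma$.** The difference of two independent $\chi^2_2$ variables has density $\frac14e^{-|t|/2}$. Each $h_\gamma$ is a convolution with this density, so
$$h_\gamma(t+x)\le e^{|x|/2}h_\gamma(t).\tag{8}$$
Write $h_\gamma(t)=\mathbb E\,\bar h(t-\gamma_ig^2)$, where $\bar h$ also satisfies (8). For $|\gamma_i|\le1/2$,
$$|\partial_{\gamma_i}\log h_\gamma(t)|\le\frac{\mathbb E\,g^2e^{g^2/4}}{2\,\mathbb Ee^{-g^2/4}}=\sqrt3.\tag{9}$$

**Step 3: stability of $\ell_p$.** Fix $(W_0,W_1)\in\mathcal G$. Let $A,A'$ be its compressions to any two subspaces of dimension $p-1\ge d-m$. We claim
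$$\log\ell_p(A)\le\log\ell_p(A')+Cm\log N.\tag{10}$$

Three spectra occur in (7): that of $A_0+A_1$ in $[n',3n']$, that of $A_1-A_0$ in $[-n',n']$, and $\gamma(A)$ in $[-\frac12,\frac12]$. For each, the min–max principle shows that the counting functions for $A$ and $A'$ differ by at most $m$. So the sums of a function over the two spectra differ by at most $m$ times its total variation on the interval. This has three consequences.

1. The log-determinants differ by at most $m\log3$.
2. We have $\|\gamma(A)-\gamma(A')\|_1\le m$, since this is the $L^1$ distance of the counting functions. By (9), $h_{\gamma(A)}\le e^{2m}h_{\gamma(A')}$.
3. With $\eta=d^{-2}$, for all real $t$,
$$|\chi_A(t)|\le|\chi_A(t+\mathrm i\eta)|\le(1+Nd^2)^{2m}|\chi_{A'}(t+\mathrm i\eta)|.$$

It remains to remove the imaginary shift. Let $\chi$ be a polynomial of degree at most $d$ and $I$ an interval of length one. Markov's polynomial inequality states that $\sup_I|\chi'|\le2d^2\sup_I|\chi|$. Iterating it in the Taylor series gives $|\chi(t+\mathrm i\eta)|\le e^2\sup_I|\chi|$ for $t\in I$. It also shows that $|\chi|\ge\frac12\sup_I|\chi|$ on a subinterval of length $1/(4d^2)$, so $\sup_I|\chi|\le8d^2\int_I|\chi|$. Summing over unit intervals and using (8),
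$$\int|\chi_{A'}(t+\mathrm i\eta)|\,h_{\gamma(A')}(t)\,dt\le Cd^2\int|\chi_{A'}(t)|\,h_{\gamma(A')}(t)\,dt.$$
This proves (10).

**Step 4: recursion.** Let $\pi_d$ be $\mathcal W_d$ conditioned on $\mathcal G$. Obtain $\pi_{p-1}$ from $\pi_p$ by deleting the top eigenvector, so that $\pi_{d-m}=\pi$. Put $\delta_p=\mathrm{KL}(\pi_p\|\mathcal W_p)$, and note that $\delta_d\le\log2$.

A fixed index has relative entropy $\log p$ with respect to a uniform one. Data processing therefore gives $\mathrm{KL}(\pi_{p-1}\|\ell_p\mathcal W_{p-1})\le\delta_p+\log p$, that is,
$$\delta_{p-1}\le\delta_p+\log p+\mathbb E_{\pi_{p-1}}\log\ell_p.$$
Apply (10) with $A'$ the leading $(p-1)\times(p-1)$ corners of $(W_0,W_1)$. Without conditioning, $A'\sim\mathcal W_{p-1}$, so $\mathbb E\ell_p(A')=1$. Jensen's inequality gives $\mathbb E[\log\ell_p(A')\mid\mathcal G]\le\log2$. Hence $\delta_{p-1}\le\delta_p+Cm\log N$. Sum over the $m$ deletions. ∎

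### B.6 Proof of Theorem 2 - Coupling with an Uninformative Release

We condition on $\mathcal G$, which changes the quantity to be bounded by at most $2e^{-cN}$. Put $r=d-m$ and $\delta=C(m^2\log N+1)$.

Let $V_r$ be a uniform orthonormal basis of $\mathrm{col}(P_m)^\perp$, and take the polar decomposition $\widetilde XV_r=QT^{1/2}$. Rotating $\mathbb R^d$ preserves the joint law and leaves $\widetilde XV_r$ unchanged. So $V_r$ is uniform and independent of $(Q,T)$.

Let $\Theta$ collect $V_r$, $\hat f$ and the solver's randomness. Then $s$, $\Theta$ and $(Q,T)$ are independent. The solver's inputs are functions of $(T,\Theta)$. Hence $V=V_rO$ for some $O\in\mathrm{St}(r,k)$ determined by $(T,\Theta)$, and
$$XV=H_sF,\qquad F=QT^{1/2}O.$$

**Removing the second moment signal.** The law of $\widetilde XV_r$ is invariant under separate orthogonal maps of its two row blocks. It therefore arises from $\pi$ by the same random lifting that turns $\mathcal W_r$ into a standard Gaussian matrix. By Lemma 2, its relative entropy from that Gaussian matrix is at most $\delta$.

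For a Gaussian matrix, $Q$ is uniform and independent of $T$. By the chain rule, $\mathbb E\,\mathrm{KL}(\mathrm{law}(Q\mid T)\,\|\,\mathrm{uniform})\le\delta$. By (F2), there is a coupling, independent of $(s,\Theta)$, in which $Q'$ is uniform and independent of $T$ and
$$\mathbb E\|Q-Q'\|_F^2\le C\delta/N.\tag{11}$$
Since $\|T\|\le2N$, the matrix $F'=Q'T^{1/2}O$ satisfies
$$\mathbb E\|F-F'\|_F^2\le C\delta.\tag{12}$$

**Removing the mean signal.** Let $T_k=O^\top TO$. Given $(s,T,\Theta)$, the matrix $H_sF'$ has the law of $Q_sT_k^{1/2}$, where $Q_s$ is a uniform $k$-frame orthogonal to $\mathbf 1$ and $s$.

Draw a uniform $Q''\in\mathrm{St}(N,k)$ independent of $(s,T,\Theta)$. Realize $Q_s$ as the polar factor of its projection onto $\{\mathbf 1,s\}^\perp$. If $\vartheta_i$ are the principal angles between $\mathrm{col}(Q'')$ and that subspace, then
$$\mathbb E\|Q_s-Q''\|_F^2=2\,\mathbb E\sum_i(1-\cos\vartheta_i)\le2\,\mathbb E\sum_i\sin^2\vartheta_i=4k/N.$$
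Glue the two couplings, and put $Z''=Q''T_k^{1/2}$. Then $\mathbb E\|XV-Z''\|_F^2\le C(\delta+k)$, and $(Z'',V)$ is independent of $s$.

**Bounding the overlap.** By convexity of relative entropy and the Gaussian shift formula,
$$\mathrm{KL}\bigl((s,V,Z)\,\|\,(s,V,Z''+\sigma\Xi)\bigr)\le C(\delta+k)/\sigma^2.$$
Under the second law, $\tilde s$ is independent of $s$. Generate $s$ by pairing the indices at random and giving each pair opposite random signs. This shows that $\langle\tilde s,s\rangle$ is sub-Gaussian with variance proxy $2N$, so $\mathbb Ee^{\langle\tilde s,s\rangle^2/(8N)}\le\sqrt2$. Under the true law, the Donsker–Varadhan inequality then gives
$$\frac{\mathbb E\langle\tilde s,s\rangle^2}{8N}\le\frac{C(\delta+k)}{\sigma^2}+\log\sqrt2.$$
Since $1-2\,\mathrm{err}(\tilde s)=|\langle\tilde s,s\rangle|/N$, the theorem follows. ∎

### B.7 Proof of Theorem 3 - Compression and FNPM

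Both parts use (F4), so we first control the trace that appears in it.

**Lemma 5.** In the null model with $N\ge Cd$, let $\Pi$ project onto $\mathrm{col}(P_m)^\perp$, or for FNPM onto $\mathrm{col}(S\Omega)^\perp$. Then $\mathbb E(\mathrm{tr}\,\Pi S)^2\le CNd^2$.

*Proof.* For FNPM, condition on $\Omega$. The mean is zero by the symmetry $S\mapsto-S$. Resampling one column of the data gives a matrix $S'$ that differs from $S$ in one row and column. Put $R=\max\{\|S\|,\|S'\|\}$. We show that the trace changes by at most $8R$. The Efron–Stein inequality over the $d$ columns, with $\mathbb ER^2\le CNd$ from (F1), then proves the lemma.

For FNPM, $S-S'$ has rank at most $2$ and $\Pi-\Pi'$ has rank at most $4$, which gives the bound.

For $P_m$, list the eigenvalues as $l_1\le\dots\le l_d$ and put $r=d-m$. The retained ones are $l_{p+1},\dots,l_{p+r}$, where $p=\#\{i\le m:l_i+l_{i+r}<0\}$. Interlacing gives $l_{i-1}\le l_i'\le l_{i+1}$, with $l_0=-R$ and $l_{d+1}=R$. Hence $|p-p'|\le1$ and $\sum_i|l_i-l_i'|\le4R$. Shifting the window by one place costs at most $2R$ more. ∎

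**Part (a).** We may assume $mk/d\ge C\sqrt N$. Let $V_\star$ be an orthonormal basis of $\mathrm{col}(U)^\perp$, and put $Z_\star=XV_\star$. We first show that, except with probability $C/m$,
$$\|Z_\star\|^2\le2N,\qquad\Psi(Z_\star)\ge cNmd.\tag{13}$$
For the two-stage procedure, this is Lemma 1.

For FNPM, write $S=G^\top H+H^\top G$ with independent standard Gaussian $G,H\in\mathbb R^{n\times d}$. Then $G^\top H=(G^\top G)^{1/2}\Gamma$ for a standard Gaussian $\Gamma\in\mathbb R^{d\times d}$. By (F1), $\bar S=S/\sqrt{Nd}$ is within $C\sqrt{d/N}$ in operator norm of the GOE matrix $(\Gamma+\Gamma^\top)/\sqrt{2d}$, except with probability $Ce^{-cd}$.

Fix a small $\epsilon$. By Wigner's theorem and the $O(d^{-2})$ variance of normalized GOE moments (Anderson et al., 2010, Section 2.1), the moments $d^{-1}\mathrm{tr}\,\bar S^l$ for $l=2,3,4$ are within $\epsilon$ of $1,0,2$, and $\|\bar S\|\le3$, except with probability $C/d$.

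The previous iterate $\Omega$ is uniform and independent of $S$. For $m\le c(\epsilon)d$, concentration on the sphere and a $\frac14$-net of the unit sphere of $\mathbb R^m$ give
$$\|\Omega^\top\bar S^l\Omega-(d^{-1}\mathrm{tr}\,\bar S^l)I\|\le\epsilon\qquad(l=2,3,4),$$
except with probability $Ce^{-cd}$. The removed frame $P=\bar S\Omega(\Omega^\top\bar S^2\Omega)^{-1/2}$ therefore has $\|\bar SP\|_F^2\ge(2-C\epsilon)m$ and $\|P^\top\bar SP\|_F^2\le C\epsilon m$. Hence
$$\|V_\star^\top SV_\star\|_F^2\le\|S\|_F^2-2\|SP\|_F^2+\|P^\top SP\|_F^2\le\|S\|_F^2-(4-C\epsilon)Nmd.$$
As in (2)–(4), with $n$ in place of $n'$, we have $\|X\|^2\le(1+\epsilon)N$, $\|X\|_F^2\ge N(d-\epsilon m)$ and $\|S\|_F^2\le Nd(d+\epsilon m)$. So $\|Z_\star\|_F^2\ge N(d-(1+C\epsilon)m)$, and $\Psi(Z_\star)\ge(2-C\epsilon)Nmd$. This proves (13).

For both procedures, $XV=Z_\star O$, where $O$ is an independent uniform frame in $\mathrm{St}(d-m-1,k)$. If $k=d-m-1$, the surplus is unchanged. Otherwise let $B=Z_\star^\top DZ_\star$. Removing the direction $\hat f$ changes the trace by at most $\|S\|$. So (F1) and Lemma 5 give $\|B\|^2\le CNd$ and $(\mathrm{tr}B)^2\le N^{3/2}d^2$, except with probability $C/\sqrt N$. Jensen's inequality and (F4) then give
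$$\mathbb E_O\Psi(Z_\star O)\ge cNmk^2/d-CN^{3/2}k.$$
The map $O\mapsto\Psi(Z_\star O)$ is $CNd\sqrt k$-Lipschitz, so by (F2) its variance is at most $CN^2dk\le CN^3k^2$. Put $\theta=cmk/d$. Chebyshev's inequality gives $\Psi(XV)\ge Nk\theta$, except with total probability $C\sqrt N/\theta$. Apply Lemma 4 with $\varrho=k$.

**Part (b).** We follow Appendix B.6 and improve only (12). Now $O$ is uniform among the frames orthogonal to $V_r^\top\hat f$, and that vector has a uniform direction. So $O$ is uniform on $\mathrm{St}(r,k)$ and independent of $(Q,Q',T)$.

Let $\widetilde D=\mathrm{diag}(I_{n'},-I_{n'})$ and $B=T^{1/2}Q^\top\widetilde DQT^{1/2}$, and define $B'$ from $Q'$ in the same way. We have three bounds.

- By (11), $\mathbb E\|B-B'\|_F^2\le CN\delta$.
- By Lemma 5, $\mathbb E(\mathrm{tr}B)^2\le CNd^2$.
- Given $T$, $\mathrm{tr}B'$ has mean zero and is $CN\sqrt d$-Lipschitz in $Q'$. By (F2), $\mathbb E(\mathrm{tr}B')^2\le CNd$.

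The row blocks $F_1,F_0$ of $F$ have Gram matrices $\frac12O^\top(T\pm B)O\succeq\frac12n'I$. Those of $F'$ have Gram matrices $\frac12O^\top(T\pm B')O$. Given $(s,T,\Theta)$, both laws are invariant under orthogonal maps of each row block. We may therefore couple them anew as $O_a(F_a^\top F_a)^{1/2}$ and $O_a(F_a'^\top F_a')^{1/2}$, using the same independent uniform frames $O_a\in\mathrm{St}(n',k)$.

For $A\succ0$ and $A'\succeq0$, the matrix $E=A^{1/2}-A'^{1/2}$ solves $A^{1/2}E+EA'^{1/2}=A-A'$. Hence $\|E\|_F^2\le\|A-A'\|_F^2/\lambda_{\min}(A)$. By (F4), the new coupling has expected squared distance at most
$$\frac CN\,\mathbb E\|O^\top(B-B')O\|_F^2\le C\Bigl(\frac{k^2}{d^2}\,\delta+k\Bigr).$$
Using this in place of (12) in Appendix B.6 proves part (b). ∎
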